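# Learning about a Changing State on Balanced Networks with Randomly Assigned Signal Precisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a network estimate a changing state from private signals and their neighbors' earlier estimates. Dasaratha, Golub, and Hak showed that on dense stochastic block models, diverse signal precisions yield an equilibrium in which everyone nearly learns the previous state. How much does this depend on the network? Suppose that memory lasts one period and that precisions are i.i.d., nondegenerate, and bounded away from zero and infinity. First, the conclusion holds with high probability on any given network of $n$ nodes in which degrees are at least $C\log n$ and nobody's degree exceeds a fixed multiple of the degree of someone she observes. The order $\log n$ cannot be lowered in general. Second, the precision of an agent's social information is asymptotically her degree times the gap between the arithmetic and harmonic means of private precisions. Third, play that begins from private signals attains this precision after two periods, keeps it forever, and converges to a locally stable equilibrium. For longer memory or non-identically distributed precisions, we prove aggregation when two-step neighborhoods are at most a fixed multiple of the minimum degree. This covers all dense networks and contains the earlier theorem.

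## 1 Introduction

Imagine traders who follow a moving price by combining their own research with the recent quotes of their contacts. Each quote mixes fresh research with whatever its author had heard from others. A trader who wants to be up to date has to separate the two.

Dasaratha, Golub, and Hak (2018, 2023), henceforth DGH, found a force that makes the separation possible. Contacts with different signal precisions mix new and old information in different proportions, so comparing them identifies the new part. DGH's main theorem concerns stochastic block models with diverse precisions in each block. With high probability, some stationary equilibrium of such a model leaves everyone almost as well off as if she knew the previous state. The published version bounds the loss by a constant over the population size $n$.

The networks in that theorem are special. Links are independent, there are finitely many kinds of network position, and everyone observes a positive fraction of society. DGH remark that their method extends to degrees of order $n^\alpha$, and they treat other networks numerically. Does diversity work without the statistical symmetry of a block model? If so, how much information does it deliver, and would a society ever reach the good equilibrium?

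We answer these questions by fixing the network and drawing the precisions at random, once and for all. Call a network *balanced* if no agent's degree exceeds a fixed multiple of the degree of someone she observes. Every regular network is balanced. Balance places no restriction on clustering, bottlenecks, or the number of people who observe a given agent.

Theorem 1 assumes one period of memory and i.i.d. nondegenerate precisions $\tau_i$ in a compact interval of positive numbers. It applies to every balanced network with degrees at least $C\log n$. With high probability, an agent with $d_i$ neighbors learns the previous state with precision approximately

$$d_i\left(\mathbb E[\tau]-\frac1{\mathbb E[1/\tau]}\right).$$

Seeing her neighbors' latest signals directly would give her about $d_i\,\mathbb E[\tau]$. The cost of seeing only their actions is therefore the harmonic mean of the precisions per neighbor, whatever the shape of the network. This describes the unique play of the game that begins at date 0, at every date from 2 on. That play converges to a locally stable stationary equilibrium. Proposition 1 shows that logarithmic degrees are needed.

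Theorem 2 allows any finite memory and lets the distribution of precisions vary across nodes. In exchange, two-step neighborhoods must be at most a constant times the minimum degree $d$. It gives a loss of order $1/d$, both in a stationary equilibrium and along play from date 0. DGH's theorem is a corollary. Neither of our theorems asserts that *every* stationary equilibrium aggregates well.

**Technical contribution.** The difficulty is feedback. Comparing precise neighbors with imprecise ones removes old information only if the two groups have heard similar things. But precisions are permanent, so they have shaped everything that anyone has heard, and the usual law of large numbers does not apply. We construct a normed algebra of formal series in the precisions in which a law of large numbers holds for arbitrary coefficients. Best responses are a contraction in this algebra. We then transfer the contraction to the realized economy.

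**Outline.** Sections 2 and 3 describe the model and its best responses. Section 4 states the results and explains the main argument. Section 5 covers earlier work, and Section 6 discusses limitations. Proofs are in the appendices.

## 2 Model

### 2.1 Description

The game is that of DGH.

**State of the world.** The state follows $\theta_t=\rho\theta_{t-1}+\nu_t$, where $0<|\rho|\le1$ and the innovations $\nu_t$ are standard normal.

**Information and observations.** There are $n\ge2$ nodes. Node $i$ observes a set $N_i$ of $d_i\ge1$ nodes, and $d=\min_i d_i$. Observation need not be mutual. The agent at node $i$ and date $t$ sees the actions $a_{j,t-\ell}$ for $j\in N_i$ and $1\le\ell\le m$. She also sees $s_{i,t}=\theta_t+\eta_{i,t}$, where $\eta_{i,t}\sim\mathcal N(0,1/\tau_i)$. All shocks $\nu_t,\eta_{i,t}$ are independent. Precisions lie in a fixed interval $[\underline\tau,\overline\tau]\subset(0,\infty)$.

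**Preferences and best responses.** Each agent minimizes the mean squared error of her action as an estimate of $\theta_t$. As in equation (2) of DGH (2018), priors are improper. Her action is then the least-error combination of $s_{i,t}$ and the forecasts $\rho^\ell a_{j,t-\ell}$, with weights summing to one.

### 2.2 Interpretation

Precisions are drawn before play begins and, like the network, are commonly known. Probabilities in the theorems refer to this draw. Variances of estimation errors are conditional on it.

We use two timings. In the *stationary game*, time is doubly infinite and weights are constant. In the *game from date 0*, which DGH use to motivate linear strategies, the first agents have no one to observe and play $a_{i,0}=s_{i,0}$. Each later generation has a unique best response, so play in this game is unique.

## 3 Equilibrium

### 3.1 Covariance matrices

The *social signal* $r_{i,t}$ is the least-error estimate of $\theta_{t-1}$ among combinations of the observed $\rho^{\ell-1}a_{j,t-\ell}$ with weights summing to one. Write

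$$x_{i,t}=r_{i,t}-\theta_{t-1},\quad \kappa_{i,t}=\operatorname{Var}(x_{i,t}),\quad P_{i,t}=1+\rho^2\kappa_{i,t},\quad b_{i,t}=\frac1{1+\tau_iP_{i,t}}.$$

The agent puts weight $b_{i,t}$ on $\rho r_{i,t}$ and the rest on her signal. Hence

$$a_{i,t}-\theta_t=b_{i,t}\left(\rho x_{i,t}-\nu_t+\tau_iP_{i,t}\,\eta_{i,t}\right).\tag{1}$$

Following DGH, we identify stationary equilibria with error covariances that best responses reproduce. Let $\Sigma_t$ be the covariance matrix of $(x_{i,t})_i$. When $m=1$, best responses define a map $\Sigma_{t+1}=\Psi(\Sigma_t)$, and stationary equilibria correspond to covariance matrices fixed by $\Psi$. We call one *locally stable* if it is an asymptotically stable fixed point.

### 3.2 Best-response weights

In this subsection $m=1$ and precisions are i.i.d. and nondegenerate. Define

$$A=\mathbb E[\tau],\quad H=\frac1{\mathbb E[1/\tau]},\quad \Delta=A-H>0,\quad \xi_j=1-\frac H{\tau_j},\quad \zeta_j=\tau_j-A.$$

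Both $\xi_j$ and $\zeta_j$ have mean zero. We now express $\Psi$ in these variables, dropping the date $t$.

If $i$'s next social signal puts weight $g_{ij}/b_j$ on $j$'s action, its error is

$$x_i'=\sum_{j\in N_i}g_{ij}\left(\rho x_j-\nu+\tau_jP_j\eta_j\right),\qquad\text{where }\sum_{j\in N_i}g_{ij}(1+\tau_jP_j)=1.\tag{2}$$

With $\kappa_i'$ the minimized variance, the first-order conditions are

$$\sum_{l\in N_i}(1+\rho^2\Sigma_{jl})g_{il}+\tau_jP_j^2g_{ij}=\kappa_i'(1+\tau_jP_j),\qquad j\in N_i.$$

Introduce unknowns $w_{ij}$ and $\mu_i$ by

$$g_{ij}=\kappa_i'f_{ij},\qquad f_{ij}=\frac{w_{ij}+\xi_j(1-w_{ij})}{P_j},\qquad \lambda_i=1+H+\mu_i,$$

where $\lambda_i$ is to equal $\sum_jf_{ij}$. Since $\tau_jP_jf_{ij}=\tau_j-H(1-w_{ij})$, the conditions become a linear system in $(w_i,\mu_i)$:

$$HP_jw_{ij}+\mu_i+\rho^2\sum_{l\in N_i}\Sigma_{jl}f_{il}=H(P_j-1)\quad(j\in N_i),\qquad \frac1{d_i}\sum_{l\in N_i}f_{il}=\frac{\lambda_i}{d_i}.\tag{3}$$

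The constraint in (2) gives $1/\kappa_i'=d_i\pi_i$, where

$$\pi_i=\Delta+\frac1{d_i}\Big(\lambda_i+\sum_{j\in N_i}(\zeta_j+Hw_{ij})\Big).$$

Taking covariances in (2),

$$\begin{aligned}\Psi(\Sigma)_{ik}=\frac1{d_id_k\pi_i\pi_k}\Big[&\lambda_i\lambda_k+\rho^2\sum_{j\in N_i}\sum_{l\in N_k}f_{ij}\Sigma_{jl}f_{kl}\\&+\sum_{j\in N_i\cap N_k}\big(\Delta+Hw_{ij}w_{kj}+\zeta_j-H\xi_j(1-w_{ij})(1-w_{kj})\big)\Big].\end{aligned}\tag{4}$$

The summand in the second line is $\tau_jP_j^2f_{ij}f_{kj}$, rewritten using $H/\tau_j=1-\xi_j$.

In the game from date 0, the first social signals are precision-weighted averages of private signals, so

$$(\Sigma_1)_{ik}=\frac{\sum_{j\in N_i\cap N_k}(A+\zeta_j)}{\sum_{j\in N_i}(A+\zeta_j)\,\sum_{j\in N_k}(A+\zeta_j)}.\tag{5}$$

## 4 Conditions for fast information aggregation

An agent who knew $\theta_{t-1}$ would have error variance $1/(1+\tau_i)$. By (1),

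$$(1+\tau_i)\operatorname{Var}(a_{i,t}-\theta_t)=1+\rho^2b_{i,t}\kappa_{i,t}.\tag{6}$$

**Definition 1** (DGH). The *$\varepsilon$-perfect aggregation benchmark* is achieved if (6) is at most $1+\varepsilon$ for every $i$.

It suffices that $\kappa_{i,t}\le\varepsilon$ for every $i$.

### 4.1 Balanced networks

**Definition 2.** A network is *$\Lambda$-balanced* if $d_i\le\Lambda d_j$ whenever $j\in N_i$.

**Theorem 1.** *Let $m=1$, and let precisions be i.i.d. from a nondegenerate distribution on $[\underline\tau,\overline\tau]$. Fix $\Lambda\ge1$ and $\varepsilon>0$. There are $C_0,c_0>0$, depending only on $\rho,\Lambda,\varepsilon$ and the distribution, such that on each $\Lambda$-balanced network with $d\ge C_0\log n$, the following hold with probability at least $1-e^{-c_0d}$.*

*(a) In the game from date 0, for all dates $t\ge2$ and all nodes $i,k$,*

$$\left|(\Sigma_t)_{ik}-\frac{|N_i\cap N_k|}{\Delta\,d_id_k}\right|\le\frac{\varepsilon}{\sqrt{d_id_k}}.\tag{7}$$

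*In particular, $|d_i\kappa_{i,t}-1/\Delta|\le\varepsilon$.*

*(b) The matrices $\Sigma_t$ converge geometrically to a locally stable stationary equilibrium. This equilibrium satisfies (7), and so achieves the $(\Delta^{-1}+\varepsilon)/d$-perfect aggregation benchmark.*

Any positive amount of diversity suffices, for any persistence $\rho$. With two equally likely precisions $\tau'$ and $\tau''$, we have $\Delta=(\tau'-\tau'')^2/(2\tau'+2\tau'')$. In general, a mean-preserving spread of precisions lowers $H$ and raises $\Delta$.

**Outline of argument.** Suppose agent $i$ chooses $g_{ij}\approx\xi_j/(\Delta d_i)$ in (2). She then imitates neighbors whose precision is above the harmonic mean and anti-imitates the others. The innovation $\nu$ cancels, and signal noise contributes variance about $1/(\Delta d_i)$. The remaining error is

$$\frac{\rho}{\Delta d_i}\sum_{j\in N_i}\xi_jx_j.$$

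This would be negligible if the covariances of the $x_j$ were independent of the $\xi_j$. In the worst case, however, it multiplies inherited errors by about $|\rho|\,\mathbb E|\xi|/\Delta$, which is large when diversity is slight. We must rule out such amplification over an infinite horizon.

We expand all covariances as formal series in the $\xi_j$ and $\zeta_j$. Each new variable enters through an average over a neighborhood, so it is unlikely to repeat a variable that is already present. Our norm on series records this fact. In that norm, *every* neighborhood average against $\xi$ or $\zeta$ is small, and (3) and (4) show that $\Psi$ is nearly constant.

The series need not converge at the realized precisions. But their truncations at a degree proportional to $d$ track true play with exponentially small error, for a number of periods proportional to $d$. When $d\ge C_0\log n$, this is long enough for play to enter a small ball on which an iterate of $\Psi$ is a contraction. Appendix A gives the proof.

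### 4.2 Longer memory and unevenly distributed expertise

**Definition 3.** A network is *$\Lambda$-clustered* if $\big|N_i\cup\bigcup_{j\in N_i}N_j\big|\le\Lambda d$ for every $i$.

Every network with $d\ge n/\Lambda$ qualifies. So do some sparse networks, such as a torus of fixed dimension on which everyone observes all nodes within a given radius.

**Theorem 2.** *Fix $m\ge1$, $\Lambda\ge1$ and $v>0$. Let precisions be independent, with values in $[\underline\tau,\overline\tau]$ and variances at least $v$. There are $K,C_0,c_0>0$, depending only on $\rho,m,\Lambda,v,\underline\tau,\overline\tau$, such that on each $\Lambda$-clustered network with $d\ge C_0\log n$, the following holds with probability at least $1-e^{-c_0d}$. The bound $\max_i\kappa_{i,t}\le K/d$ is satisfied in some stationary equilibrium, and at every date $t\ge1$ of the game from date 0.*

In DGH's stochastic block model, link probabilities are fixed and depend on finitely many network types. Each type has a population share bounded away from zero and observes some type with positive probability. There are finitely many precisions, and in each type at least two of them have shares bounded away from zero.

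**Corollary 1.** *Fix such a model and any $m$. There are $C,c>0$ such that, for large $n$, with probability at least $1-e^{-cn}$ the $C/n$-perfect aggregation benchmark is achieved in some stationary equilibrium and at every date $t\ge1$ of the game from date 0.*

### 4.3 Logarithmic degrees are needed

**Proposition 1.** *Let $m=1$, and let precisions be i.i.d. with an atom of mass $p\in(0,1)$. There is $\varepsilon_0>0$ with the following property. If $d$ divides $n$ and $d\le\log n/(2\log(1/p))$, there is a strongly connected network with all degrees equal to $d$ on which, with probability at least $1-e^{-\sqrt n/d}$, no stationary equilibrium achieves the $\varepsilon_0$-perfect aggregation benchmark.*

At such degrees some neighborhood is likely to be homogeneous, and the obstruction in DGH's Proposition 2 reappears there.

## 5 Related literature

### 5.1 Learning with an evolving state

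The model, the benchmark, the social signal, and the idea of filtering by comparing neighbors of different precisions are all due to DGH. Their proof finds a set of nearly block-constant covariance matrices that best responses preserve, using the concentration of two-step path counts in a random graph. Our proof of Theorem 2 keeps their plan of an invariant set followed by Brouwer's theorem, with a set that requires no blocks. The proof of Theorem 1 takes a different route.

Frongillo, Schoenebeck, and Tamuz (2011) study fixed weights on general networks and best responses on the complete network. Shahrampour, Rakhlin, and Jadbabaie (2013) analyze prescribed updating rules. In Theorem 1 the weights are best responses at every date.

### 5.2 Sequential social learning

Eyster and Rabin (2014) show that rational agents anti-imitate in order to remove shared sources. Dasaratha and He (2026) show that, with a fixed state and identical precisions, unobserved shared sources can destroy almost all the information in large generations. In Theorem 1, each agent recovers about the fraction $1-H/A$ of the precision of her neighbors' latest signals, however much their sources overlap.

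### 5.3 Iterations that reuse random inputs

Expanding an iteration as a polynomial in its random inputs, and bounding moments by counting repeated indices, is an established method for message-passing algorithms (Bayati, Lelarge, and Montanari, 2015; Jones and Pesenti, 2024). Lemma 3 is a count of this kind. Truncating a possibly divergent series and correcting it by a contraction is a classical device of perturbation theory. Our addition is a norm that lets the two be combined on an irregular network without enumerating diagrams.

## 6 Discussion and extensions

**Other equilibria.** We describe the play selected by a starting date and establish that a good stationary equilibrium exists. We do not rule out other stationary equilibria with poor aggregation.

**The gap between the theorems.** Theorem 1 rests on a cancellation. If $\xi$ and $\zeta$ are set to zero in (3) and (4), the leading term of $\Psi$ does not depend on $\Sigma$. We have no such cancellation for longer memory or non-identical distributions. Whether Theorem 2 extends to all balanced networks remains open, as does whether balance can be dropped from Theorem 1.

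## A Proof of Theorem 1

### A.1 Notation and key notions

The letters $C,c$ and the symbol $O(\cdot)$ involve positive constants that depend only on $\rho$, $\Lambda$ and the precision distribution. Two small parameters are chosen in order, first $\delta$ and then $\beta$. Once $\delta$ is fixed, constants may depend on it. They never depend on $\beta$.

Vectors carry the maximum norm, and a bar denotes an average over $N_i$. Complex $n\times n$ matrices carry the norm

$$\|\Sigma\|=\max_{i,k}\sqrt{d_id_k}\,|\Sigma_{ik}|.$$

Balance enters only through the bound

$$|\Sigma_{jl}|\le\frac{\Lambda\|\Sigma\|}{\sqrt{d_id_k}}\qquad(j\in N_i,\ l\in N_k).\tag{8}$$

Let $\Omega_{ik}=|N_i\cap N_k|/(d_id_k)$. This is a Gram matrix, and $\|\Omega\|=1$. The two *centers* are $B_1=\Omega/A$ and $B_*=\Omega/\Delta$, and $B$ denotes either one. Inequality (7) says that $\|\Sigma_t-B_*\|\le\varepsilon$.

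Let $X=(X_1,\dots,X_{2n})$ list the $\xi_j$ and $\zeta_j$. With $P_j=1+\rho^2\Sigma_{jj}$, formulas (3)–(5) use only ring operations, inverses, and the solution of linear systems. They therefore define $\Psi(\Sigma;X)$ and $\Sigma_1(X)$ for arguments in any commutative complex algebra in which the required inverses exist. The matrix $\Sigma$ need not be symmetric.

### A.2 Proof strategy

Step 1 shows that the realized map is analytic and bounded near the centers. Step 2 builds the algebra of formal series, and Step 3 shows that $\Psi$ contracts there. Step 4 compares one formal update with one realized update. Step 5 extends the comparison to all dates.

### A.3 Carrying out the steps

#### Step 1: The realized map is analytic

Let $B^{(i)}$ be the restriction of $B$ to $N_i\times N_i$. It is positive semidefinite, with entries $O(1/d_i)$ by (8). Define

$$\mathcal L_i(w,\mu)=\big(Hw+\mu\mathbf 1+\rho^2B^{(i)}w,\ \overline w\big).$$

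**Lemma 1.** *The real matrix $\mathcal L_i$ is invertible, and the absolute row sums of its inverse are at most $C$.*

*Proof.* Suppose $\mathcal L_i(w,\mu)$ has norm at most 1, and put $w^\circ=w-\overline w\mathbf 1$. Since $|\overline w|\le1$,

$$Hw^\circ+\rho^2B^{(i)}w^\circ+\mu\mathbf 1=y\quad\text{with }y=O(1).$$

Take the inner product with $w^\circ$, which is orthogonal to $\mathbf 1$. Positive semidefiniteness shows that the root mean square of $w^\circ$ is $O(1)$. Hence every entry of $B^{(i)}w^\circ$ is $O(1)$. Averaging the display gives $\mu=O(1)$, and then the display itself gives $w^\circ=O(1)$. This bound also shows that $\mathcal L_i$ is injective. ∎

**Lemma 2.** *For each sufficiently small constant $\delta$ and all $d\ge1/\delta$, there is an event $\mathcal G$ of probability at least $1-Cn^3e^{-c\delta^2d}$ on which the following holds. For $\|\Sigma-B\|<\delta$ and complex $|z|<2$, all inverses in the definitions of $\Psi(\Sigma;zX)$ and $\Sigma_1(zX)$ exist. Both functions are holomorphic there, with norm at most $C$.*

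*Proof.* Put $U_iy=(\rho^2B^{(i)}y,\overline y)$ and $\Xi(w,\mu)=(\xi_jw_j)_{j\in N_i}$. By Lemma 1, the nonrandom matrix $W=\mathcal L_i^{-1}U_i$ has entries $O(1/d_i)$.

Let $\mathcal G$ be the event that the following bounds hold for all $i$ and both centers:

- $|\overline\zeta|\le\delta$;
- the entries of $W\xi$ are at most $\delta$ in modulus;
- the entries of $W\Xi W$ are at most $\delta/d_i$ in modulus.

Each of these quantities is a sum of $d_i$ independent centered terms. The terms are $O(1/d_i)$ in the first two cases and $O(1/d_i^2)$ in the third. Hoeffding's inequality and a union bound give the stated probability.

We have $P_j=1+O(1/d)$. Multiplying (3) by $\mathcal L_i^{-1}$ and using (8) gives

$$\big(I-zW\Xi+O(\delta)\big)(w_i,\mu_i)=-zW\xi+O(\delta).$$

On $\mathcal G$, the operator $S=zW\Xi$ has norm $O(1)$, and $S^2$ has norm $O(\delta)$. For small $\delta$, the inverse $(I-S)^{-1}=(I+S)(I-S^2)^{-1}$ therefore exists and is $O(1)$. The same is true after the $O(\delta)$ perturbation.

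It follows that $(w_i,\mu_i)=O(\delta)$ and $\pi_i=\Delta+O(\delta)$. By (8), the bracket in (4) is $O(\sqrt{d_id_k})$, which bounds $\Psi$. The sums in the denominator of (5) have the form $d_i(A+O(\delta))$, which bounds $\Sigma_1$. Both functions are rational with no poles in the domain. ∎

#### Step 2: An algebra in which averaging always works

Treat $X_1,\dots,X_{2n}$ as unrelated indeterminates. For a homogeneous complex polynomial $p$ of degree $D$, define $|p|_D$ recursively. Let $|p|_0$ be the modulus. For $D\ge1$, let

$$|p|_D=\min_{p=\sum_aX_ap_a}\ \max\Big\{\sum_a|p_a|_{D-1},\ d\max_a|p_a|_{D-1}\Big\},$$

where the $p_a$ are homogeneous of degree $D-1$. By induction this is a norm on a finite-dimensional space, invariant under conjugation of coefficients, and the minimum is attained. Writing $pq=\sum_aX_a(p_aq)$ and inducting on $D$ gives

$$|pq|_{D+D'}\le|p|_D\,|q|_{D'}.$$

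Let $M\ge1$ bound the possible values of $|\xi_j|$ and $|\zeta_j|$. For $\beta\in(0,1)$, set

$$L=\left\lfloor\frac{\beta^2d}{400M^2}\right\rfloor.$$

**Lemma 3.** *If $p$ is a nonrandom homogeneous polynomial of degree $D$ with $1\le D\le L$, then at the random values of $X$,*

$$\mathbb P\big(|p(X)|>(\beta/2)^D|p|_D\big)\le e^{-L}.$$

*Proof.* First let $q$ be homogeneous of degree $2h$, with $|q|_{2h}\le1$. In an optimal decomposition $q=\sum_aX_aq_a$, the numbers $|q_a|_{2h-1}$ sum to at most 1, and each is at most $1/d$. Normalize each nonzero $q_a$ and repeat. This yields

$$q=\sum_{a_1,\dots,a_{2h}}\chi(a_1,\dots,a_{2h})\prod_{s=1}^{2h}Q(a_s\mid a_1,\dots,a_{s-1})\,X_{a_s},$$

where $|\chi|\le1$ and each $Q(\cdot\mid\cdot)$ is a subprobability distribution with atoms at most $1/d$.

Say that step $s$ is a *return* if $X_{a_s}$ belongs to the same node as an earlier variable. Each node has two variables, so the conditional mass of a return is at most $4h/d$. A monomial has mean zero if some node occurs in it exactly once. Otherwise at most $h$ nodes occur, and at least $h$ steps are returns. Hence

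$$|\mathbb E\,q(X)|\le M^{2h}\binom{2h}{h}\Big(\frac{4h}d\Big)^h\le\Big(\frac{16M^2h}{d}\Big)^h.$$

Now normalize $|p|_D=1$. Let $k=\lceil L/D\rceil$, and let $q$ be the $k$th power of the product of $p$ with its conjugate. Then $h=kD\in[L,2L]$ and $q(X)=|p(X)|^{2k}$. By Markov's inequality, the probability in the lemma is at most

$$\Big(\frac{64M^2h}{\beta^2d}\Big)^h\le\Big(\frac{128}{400}\Big)^h\le e^{-L}.\qquad∎$$

Let $\mathcal A$ be the Banach space of formal series $\phi=\sum_{D\ge0}\phi_D$, with $\phi_D$ homogeneous of degree $D$, for which

$$\|\phi\|_{\mathcal A}=\sup_D\,(D+1)^2\beta^D|\phi_D|_D<\infty.$$

Since $\sum_{a+b=D}(a+1)^{-2}(b+1)^{-2}\le14(D+1)^{-2}$, we have $\|\phi\psi\|_{\mathcal A}\le14\|\phi\|_{\mathcal A}\|\psi\|_{\mathcal A}$. In particular, elements near a nonzero scalar can be inverted by a geometric series.

The key property follows directly from the recursive definition. For every set $J$ of nodes and *all* $\phi_j\in\mathcal A$,

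$$\Big\|\sum_{j\in J}\xi_j\phi_j\Big\|_{\mathcal A}\le4\beta\max\{|J|,d\}\,\max_{j\in J}\|\phi_j\|_{\mathcal A}.\tag{9}$$

Indeed, the part of degree $D+1$ has norm at most $\max\{|J|,d\}\max_j|(\phi_j)_D|_D$, and $(D+2)^2\le4(D+1)^2$. The same bound holds with $\zeta_j$ in place of $\xi_j$.

For matrices over $\mathcal A$, put $\|F\|_{\mathcal A}=\max_{i,k}\sqrt{d_id_k}\,\|F_{ik}\|_{\mathcal A}$. The analogue of (8) holds for this norm.

Given realized precisions, define the truncated evaluation

$$\widehat\phi(z)=\sum_{D\le L}z^D\phi_D(X),\qquad\widehat\phi=\widehat\phi(1),$$

and apply it to matrices entrywise. Call $F$ *typical* at the realization if

$$\|\widehat F(z)\|\le2\|F\|_{\mathcal A}\quad\text{for all }|z|\le2.\tag{10}$$

By Lemma 3 and $\sum_D(D+1)^{-2}<2$, a nonrandom $F$ fails to be typical with probability at most $n^2Le^{-L}$.

#### Step 3: Best responses contract in the algebra

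For $F$ with entries in $\mathcal A$, write $\Psi(F)$ for (4) computed with the indeterminates. Write $F_1$ for (5) computed in the same way.

**Lemma 4.** *Let $\delta$ be a sufficiently small constant, let $\beta$ be sufficiently small, and let $d\ge1/\beta$. Then $\Psi(F)$ is defined over $\mathcal A$ whenever $\|F-B\|_{\mathcal A}<\delta$, and*

$$\|\Psi(F)-B_*\|_{\mathcal A}\le C\beta.$$

*On the ball of radius $\delta/2$ about $B$, the map $\Psi$ is Lipschitz with constant $C\beta/\delta$. Also, $\|F_1-B_1\|_{\mathcal A}\le C\beta$.*

*Proof.* All estimates are in $\mathcal A$. We have $P_j^{\pm1}=1+O(1/d)=1+O(\beta)$. Every $\xi_l$ in (3) occurs inside a sum over $l\in N_i$, with a coefficient that is $O(1/d_i)$. By (9), the system therefore has the form

$$\big(\mathcal L_i+O(\delta+\beta)\big)(w_i,\mu_i)=O(\beta)$$

on $\mathcal A^{d_i+1}$. The row-sum bound in Lemma 1 bounds $\mathcal L_i^{-1}$ on this space as well. So the system is invertible, $(w_i,\mu_i)=O(\beta)$, and $\pi_i=\Delta+O(\beta)$.

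The definition of $f_{ij}$ and (9) now give, for arbitrary $\phi_j$,

$$\Big\|\sum_{j\in N_i}f_{ij}\phi_j\Big\|_{\mathcal A}\le C\beta d_i\max_j\|\phi_j\|_{\mathcal A}.$$

Applying this twice and using (8), the double sum in (4) is $O(\beta^2\sqrt{d_id_k})$. The last sum in (4) is $\Delta|N_i\cap N_k|+O(\beta\sqrt{d_id_k})$, by (9) and the inequality $\max\{|N_i\cap N_k|,d\}\le\sqrt{d_id_k}$. Finally, $\lambda_i\lambda_k=O(1)=O(\beta\sqrt{d_id_k})$. Together these prove the first bound.

The map $F\mapsto\Psi(F)-B_*$ is built from continuous ring operations and inverses, so it is holomorphic. Cauchy's estimate gives the Lipschitz bound. The claim about $F_1$ follows by applying (9) to the three sums in (5). ∎

From now on, $\delta<1$ is fixed so that Lemmas 2 and 4 both apply.

#### Step 4: From formal updates to realized updates

For a complex matrix $\Sigma$, the symbol $\Psi(\Sigma)$ continues to denote the realized map $\Psi(\Sigma;X)$.

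**Lemma 5.** *Assume $\mathcal G$ and the hypotheses of Lemma 4. Suppose that $\|F-B\|_{\mathcal A}\le\delta/8$, and that $F-B$ and $\Psi(F)-B_*$ are typical. Then*

$$\big\|\Psi(\widehat F)-\widehat{\Psi(F)}\big\|\le C2^{-L}.$$

*Likewise, if $F_1-B_1$ is typical, then $\|\Sigma_1-\widehat F_1\|\le C2^{-L}$.*

*Proof.* By (10) and Lemmas 2 and 4, the function

$$z\longmapsto\Psi\big(\widehat F(z);zX\big)-\widehat{\Psi(F)}(z)$$

is holomorphic and bounded by $C$ on $|z|<2$.

The map $\phi\mapsto\widehat\phi(z)$ is a ring homomorphism from $\mathcal A$ to $\mathbb C[z]/(z^{L+1})$. Taylor expansion at zero is a homomorphism from holomorphic functions to the same ring. Under these maps, both terms of the difference become the result of computing (3) and (4) in that ring, with inputs $\widehat F(z)$ and $zX$. This result is unique, because the required inverses exist at $z=0$.

The difference thus vanishes to order $L+1$ at zero. The Schwarz lemma, applied to each entry, bounds its value at $z=1$ by $C2^{-L}$. The same argument applies to (5). ∎

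#### Step 5: Control at all dates

**Choice of parameters.** By Lemma 2 and Cauchy's estimate, there is a constant $R\ge2$ such that, on $\mathcal G$, the realized map is $R$-Lipschitz on the ball of radius $\delta/2$ about each center. Enlarge $R$ so that it exceeds the constant in Lemma 5. It does not depend on $\beta$. Put

$$\gamma=\min\{\delta/100,\ \varepsilon/4,\ R^{-4}\},$$

and fix $\beta$ so small that all three bounds in Lemma 4 are at most $\gamma$.

Then $\Psi$ has a formal fixed point $F_*$ within $\gamma$ of $B_*$. The formal orbit $F_{t+1}=\Psi(F_t)$ satisfies

$$\|F_t-B_*\|_{\mathcal A}\le\gamma,\qquad\|F_t-F_*\|_{\mathcal A}\le2\gamma^{t-1}\qquad(t\ge2).$$

Set $T=\lfloor L/(10\log_2R)\rfloor$ and $u=R^{-T}$, so that

$$2^{-L}\le u^{10},\qquad\gamma^T\le u^4.$$

The horizon $T$ grows linearly with $d$. By taking $C_0$ large, we may therefore assume that $1/d$ and $nu$ are below any given positive constant.

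**The event.** Let $E^{jl}$ be the matrix whose only nonzero entry is $(d_jd_l)^{-1/2}$, in position $(j,l)$. Consider the formal orbits of $T$ steps from the $n^2+2$ starting points

$$F_1,\qquad F_*,\qquad F_*+u^4E^{jl}.$$

These orbits are nonrandom. For every matrix $F$ on them, require that $F-B_1$, $F-B_*$ and $F-F_*$ be typical. Require $\mathcal G$ as well. The probability of failure is at most

$$Cn^3e^{-cd}+Cn^4L^2e^{-L}\le e^{-c_0d}$$

for a suitable $c_0>0$, once $C_0$ is large. The rest of the proof is deterministic on this event.

**Tracking for $T$ periods.** Let $F$ be one of the starting points, and suppose $\|\Sigma-\widehat F\|\le\delta u/8$. We claim that

$$\big\|\Psi^s(\Sigma)-\widehat{\Psi^s(F)}\big\|\le R^s\big(\|\Sigma-\widehat F\|+2u^{10}\big)\qquad(0\le s\le T).\tag{11}$$

By (10), each evaluated formal iterate is within $\delta/8$ of its center. The right side of (11) is at most $\delta/4$. So, inductively, both points lie in a ball where $\Psi$ is $R$-Lipschitz. By Lemma 5, each update multiplies the distance by at most $R$ and adds at most $Ru^{10}$. Since $R+\dots+R^s\le2R^s$, this proves (11).

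**A realized contraction.** Let $\Theta=\Psi^T$ and $Y=\widehat F_*$, so that $\|Y-B_*\|\le2\gamma$. Apply (11) with $F=F_*$. It shows that

$$\|\Theta(Y)-Y\|\le2u^9.$$

It also shows that $\Theta$ is holomorphic, with values within 1 of $Y$, on the ball of radius $\delta u/8$ about $Y$. By Cauchy's estimate, the second derivative of $\Theta$ has norm at most $Cu^{-2}$ on the ball of half that radius.

Next apply (11) with $F=F_*+u^4E^{jl}$. Formal contraction gives $\|\Psi^T(F)-F_*\|_{\mathcal A}\le\gamma^Tu^4\le u^8$, so

$$\|\Theta(Y+u^4E^{jl})-Y\|\le2u^8+2u^9.$$

Taylor's formula now yields

$$\|\Theta'(Y)E^{jl}\|\le u^{-4}\big(6u^8+Cu^{-2}u^8\big)\le Cu^2.$$

Every matrix of norm at most 1 is a combination of the $E^{jl}$ with coefficients of modulus at most 1. Hence, throughout the closed ball $\mathcal B$ of radius $u^3$ about $Y$,

$$\|\Theta'\|\le Cn^2u^2+Cu\le\tfrac12.$$

Since $u^3/2+2u^9\le u^3$, the map $\Theta$ is a contraction of $\mathcal B$ into itself. Its unique fixed point $\Sigma_*$ in $\mathcal B$ is within $4u^9$ of $Y$. By (11), $\Psi(\Sigma_*)$ is within $6Ru^9$ of $Y$, so it lies in $\mathcal B$. It is also fixed by $\Theta$. Therefore $\Psi(\Sigma_*)=\Sigma_*$.

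**Play from date 0.** Lemma 5 gives $\|\Sigma_1-\widehat F_1\|\le Ru^{10}$. By (11),

$$\|\Sigma_t-\widehat F_t\|\le(R+2)u^9\qquad(1\le t\le T+1).$$

Thus $\|\Sigma_t-B_*\|\le2\gamma+(R+2)u^9\le\varepsilon$ for $2\le t\le T+1$. Moreover $\|\widehat F_{T+1}-Y\|\le4\gamma^T\le4u^4$, so $\Sigma_{T+1}\in\mathcal B$.

Every later $\Sigma_t$ is the image of a point of $\mathcal B$ under some $\Psi^s$ with $0\le s<T$. By (11) it is within $2u^2$ of $Y$, and hence within $\varepsilon$ of $B_*$. This proves (a).

These maps $\Psi^s$ are Lipschitz on $\mathcal B$ and fix $\Sigma_*$, which is interior to $\mathcal B$. The contraction property of $\Theta$ therefore gives both local stability and geometric convergence of $\Sigma_t$ to $\Sigma_*$. As a limit of covariance matrices, $\Sigma_*$ is a covariance matrix, and so it is a stationary equilibrium. This proves (b). ∎

## B Proof of Theorem 2

Auxiliary letters are defined afresh in this appendix. The norm $|\cdot|$ is Euclidean, and $\|\cdot\|_F$ is the Frobenius norm. Constants depend only on the parameters in the theorem. We take $d$ large by taking $C_0$ large.

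### B.1 The high-probability event

Let $\zeta_j=\tau_j-\mathbb E\tau_j$, and for $j\in N_i$ let $q_{ij}=\zeta_j-d_i^{-1}\sum_{l\in N_i}\zeta_l$. Then $|q_{ij}|\le2\overline\tau$ and $\sum_jq_{ij}=0$. We will choose constants $\alpha>0$ and $h\in\mathbb N$ below. We condition on the event that, for all $i$ and all sets $S$ of at most $h$ nodes,

$$\sum_{j\in N_i}q_{ij}\tau_j\ge\frac{vd_i}2,\qquad\Big|\sum_{j\in N_i:\,S\subseteq N_j}q_{ij}\Big|\le\alpha d.\tag{12}$$

We have $\mathbb E[\zeta_j\tau_j]\ge v$ and $d\le d_i\le\Lambda d$. Apply Hoeffding's inequality to $\sum_j\zeta_j\tau_j$ and to the sums of $\zeta_j$ over the indicated sets. This bounds the probability of failure by $C(n+1)^{h+1}e^{-c(\alpha)d}$, which is at most $e^{-c_0d}$ when $C_0$ is large.

### B.2 A set of outcomes with good learning

The *window* at date $t$ consists of the dates $t-m+1,\dots,t$. A *configuration* is a covariance matrix for the variables $x_{k,s},\eta_{k,s},\nu_s$ with $s$ in the window. We require that the shocks have their prescribed covariances and that $x_{k,s}$ be uncorrelated with shocks dated $s$ or later.

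By (1), a configuration determines the next social errors $x_{k,t+1}$. Adding fresh shocks and dropping the oldest date gives the next configuration.

Put $K=\max\{16(1+16\overline\tau^3)/v^2,\ 1/\underline\tau\}$. A configuration is *good* if, for every $i$ and every $s$ in the window,

$$\operatorname{Var}(x_{i,s})\le\frac Kd,\qquad\operatorname{Var}\Big(\sum_{j\in N_i}q_{ij}x_{j,s}\Big)\le d.\tag{13}$$

Good configurations form a compact convex set, which contains the configuration with $x=0$. We show that updating preserves this set.

### B.3 Carrying out the steps

**Step 1: The first inequality in (13).** Agent $i$ could use only the latest actions, with $g_{ij}$ proportional to $q_{ij}$ in (2). The normalizing sum is $\sum_jq_{ij}\tau_jP_{j,t}$. It is at least $vd_i/4$, by (12) and $1\le P_{j,t}\le1+K/d\le2$. The innovation cancels, so

$$\kappa_{i,t+1}\le\frac{d+16\overline\tau^3d_i}{(vd_i/4)^2}\le\frac Kd.$$

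**Step 2: The observations of $i$'s neighbors.** Fix $i$. Let $\mathcal I$ consist of the pairs $(k,s)$ with $k\in\bigcup_{j\in N_i}N_j$ and $s$ in the window, so that $|\mathcal I|\le m\Lambda d$. For $j\in N_i$, let $\Pi_j$ be the coordinate projection onto the pairs with $k\in N_j$.

Regress the observation errors $o_{k,s}=\rho^{t-s}a_{k,s}-\theta_t$ on the vector $\nu$ of innovations in the window, writing $o=U\nu+\tilde o$. Let $\tilde x$ be the corresponding residual of $x$. By (1) and (13),

$$\tilde o_{k,s}=\rho^{t-s}\big((1-b_{k,s})\eta_{k,s}+\rho b_{k,s}\tilde x_{k,s}\big),$$

$$U_{(k,s),s'}=-\rho^{t-s'}\Big(\mathbf 1_{s'>s}+\frac{\mathbf 1_{s'=s}}{1+\tau_k}\Big)+O(d^{-1/2}).$$

Let $\Gamma=\operatorname{Cov}(\tilde o)$, $Z=d^{-1/2}[\mathbf 1\ \ U]$ and $Z_j=\Pi_jZ$. Clearly $\|Z\|_F\le C$. We need three further facts.

*(i) $\Gamma$ is the sum of a bounded diagonal matrix and a matrix of Frobenius norm at most $C$.* The $\eta$ terms give the diagonal matrix. Covariances among the $\tilde x$ are at most $K/d$ in modulus. By Bessel's inequality, the squared covariances of a given $\tilde x_{k,s}$ with all the $\eta$ sum to $O(1/d)$. Since $|\mathcal I|=O(d)$, the claim follows.

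*(ii) $\Gamma\succeq cI$.* For $y\in\mathbb R^{\mathcal I}$, let $y_s$ be its date-$s$ block. Let $\sigma_s$ be the standard deviation of $\sum_{s'\le s}\sum_ky_{k,s'}\tilde o_{k,s'}$. The terms in $\eta_{\cdot,s}$ are uncorrelated with everything else in this sum, and $1-b_{k,s}\ge c$. So $|y_s|\le C\sigma_s$. By (i), $\sigma_{s-1}\le\sigma_s+C|y_s|\le C\sigma_s$. Descending through the window gives $|y|\le C\sigma_t$.

*(iii) $Z_j^\top Z_j\succeq cI$.* By (12) and Cauchy–Schwarz, the empirical variance of $\tau_k$ on $N_j$ is bounded below. The same then holds for $1/(1+\tau_k)$. Consider a combination of the columns of $[\mathbf 1\ \ U]$, omitting the $O(d^{-1/2})$ term. On the date-$s$ block it equals a constant minus $\rho^{t-s}/(1+\tau_k)$ times the coefficient of the column for $\nu_s$. Its root mean square over $j$'s observations therefore controls each of those coefficients, and hence also the coefficient of $\mathbf 1$. The omitted term changes $Z_j$ by only $O(d^{-1/2})$.

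**Step 3: The second inequality in (13).** Agent $j$'s weight vector $\omega_j$ lies in the range of $\Pi_j$. It minimizes $\omega^\top\Gamma\omega+|U^\top\omega|^2$ subject to $\mathbf 1^\top\omega=1$. Let $\Gamma_j=\Pi_j\Gamma\Pi_j$, with inverses taken on that range. Put

$$y_j=d\,(\kappa_{j,t+1},\,-U^\top\omega_j),\qquad J=\operatorname{diag}(0,1,\dots,1),\qquad e_1=(1,0,\dots,0)^\top.$$

The first-order condition is $\Gamma_j\omega_j=d^{-1/2}Z_jy_j$, and the constraint gives $\sqrt d\,Z_j^\top\omega_j=e_1-Jy_j/d$. Therefore

$$\sqrt d\,\omega_j=\Gamma_j^{-1}Z_jy_j,\qquad y_j=\big(Z_j^\top\Gamma_j^{-1}Z_j+J/d\big)^{-1}e_1.\tag{14}$$

By (i)–(iii), both inverted matrices are symmetric, with spectra in a fixed compact subinterval of $(0,\infty)$. In particular, $|U^\top\omega_j|=O(1/d)$.

Fix $\alpha'>0$. By the Weierstrass theorem, we can replace the outer inverse in $y_j$, and then each $\Gamma_j^{-1}$, by polynomials in those matrices, changing $\sqrt d\,\omega_j$ by at most $\alpha'$. The polynomials depend only on $\alpha'$ and the parameters.

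Expand the result using (i). Diagonal factors commute with $\Pi_j$ and can be absorbed into the next factor on their right. Factors of the form $Z(J/d)^aZ^\top$ have bounded Frobenius norm. So there is an integer $h=h(\alpha')$ such that the approximation is a sum of at most $h$ terms

$$\Pi_jG_1\Pi_jG_2\cdots G_{p-1}\Pi_j\psi,\qquad p\le h,\qquad\|G_1\|_F\cdots\|G_{p-1}\|_F\,|\psi|\le h,$$

where the matrices $G_a$ and the vector $\psi$ do not depend on $j$.

Multiply one such term by $q_{ij}$ and sum over $j\in N_i$. Coordinate $\iota_1\in\mathcal I$ of the result is

$$\sum_{\iota_2,\dots,\iota_p}(G_1)_{\iota_1\iota_2}\cdots(G_{p-1})_{\iota_{p-1}\iota_p}\,\psi_{\iota_p}\sum_{j\in N_i:\,S\subseteq N_j}q_{ij},$$

where $S$ is the set of nodes appearing in $\iota_1,\dots,\iota_p$. By (12), the inner sum is at most $\alpha d$ in modulus. Taking absolute values of entries preserves Frobenius norms, so this vector has norm at most $h\alpha d$. Consequently

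$$\Big|\sum_{j\in N_i}q_{ij}\omega_j\Big|\le(C\alpha'+h^2\alpha)\sqrt d.$$

Since $x_{j,t+1}=\omega_j^\top U\nu+\omega_j^\top\tilde o$, the standard deviation of $\sum_jq_{ij}x_{j,t+1}$ is at most

$$C+C(\alpha'+h^2\alpha)\sqrt d.$$

Here $C$ does not depend on $\alpha'$, $h$ or $\alpha$. Choose $\alpha'$ small, which fixes $h$, and then choose $\alpha$ small. For large $d$ the bound is at most $\sqrt d$. Thus updating preserves good configurations.

**Step 4: Conclusion.** The triangular argument in (ii) shows that every agent's observation errors have a nonsingular covariance matrix. The update is therefore continuous. Brouwer's theorem gives a good configuration that it fixes, and this is a stationary equilibrium.

For the game from date 0, keep only actions dated $s\ge0$ and innovations dated $s'\ge1$. Set $x_{k,0}=0$, and read $b_{k,0}=0$ in Step 2, since $a_{k,0}-\theta_0=\eta_{k,0}$. Then (13) holds at date 0. Steps 2 and 3 apply unchanged to the shortened windows. Step 1 applies for $t\ge1$, and at $t=0$ it is replaced by $\kappa_{i,1}=1/\sum_{j\in N_i}\tau_j\le K/d$. Induction gives (13) at all dates. ∎

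## C Remaining proofs

### C.1 Proof of Corollary 1

First draw each node's precision independently from the empirical distribution of its network type. The variances of these draws are bounded below. Except with exponentially small probability, all degrees are at least $c'n$ for a constant $c'>0$, and the network is then $(1/c')$-clustered. By Theorem 2 and (6), the conclusion fails with probability exponentially small in $n$.

Suppose there are $k$ network types and $k'$ precisions. The draw reproduces the prescribed counts in every type with probability at least $(n+1)^{-kk'}$ (Cover and Thomas, 2006, Theorem 11.1.4). Conditional on this event, the failure probability is still exponentially small.

The conditional model is the original one with nodes permuted uniformly within types. Such permutations affect neither the law of the network nor the conclusion. ∎

### C.2 Proof of Proposition 1

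Arrange $n/d$ groups of size $d$ in a directed cycle, and let each node observe exactly the next group. Since $p^d\ge n^{-1/2}$, some group has a common precision with probability at least

$$1-(1-p^d)^{n/d}\ge1-e^{-\sqrt n/d}.$$

Fix any stationary equilibrium. Every social signal is at least as accurate as one neighbor's action, so $\kappa_j\le1/\underline\tau$. Hence, for all $j$,

$$b_j\ge\underline b:=\frac1{1+\overline\tau(1+1/\underline\tau)}.$$

The members of the homogeneous group share a neighborhood and a precision, so they share a weight $b$. By (1), any combination of their date-$t$ actions with weights summing to one has an error with coefficient $-b$ on $\nu_t$. A node $i$ that observes this group thus has $\kappa_i\ge\underline b^2$. By (6), the benchmark fails for $\varepsilon_0=\rho^2\underline b^3/2$. ∎
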